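# High-Dimensional Shape Fitting with Farthest-Point Queries: The Leading Constant is π²/8

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $R_k^{opt}(P)$ be the smallest $r$ such that some $k$-flat is within distance $r$ of every point of $P$. We ask how many exact farthest-point queries are needed to find a flat, whose dimension may exceed $k$, within distance $(1+\varepsilon)R_k^{opt}(P)$ of every point. For $0<\varepsilon\le1$, we show that the greedy algorithm, which repeatedly adds the farthest point to its flat, succeeds after
$$\frac{\pi^2}{8}\cdot\frac{k+1}{\varepsilon}+O\Big((k+1)\log\frac{k+2}{\varepsilon}\Big)$$
queries. Every deterministic algorithm needs more than $(k+1)(\pi^2/(8\varepsilon)-2)$ queries, provided $d$ is large compared to the number and the dimension of the flats it uses. For $k=0$ the two sides match exactly: the best ratio achievable with $m$ queries is $\sec^{m+2}\frac{\pi}{2m+4}$, and the greedy algorithm achieves it. The bounds for the greedy algorithm carry over to QR factorization with column pivoting and to the greedy reduced basis method.

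## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb{R}^d$. For a flat $\mathcal{F}$, write $\mathcal{RD}(\mathcal{F},P)=\max_{p\in P}\operatorname{dist}(\mathcal{F},p)$ for its *radius*, and let $R_k^{opt}(P)$ be the least radius of a $k$-flat. Thus $k=0$ corresponds to the smallest enclosing ball, and $k=1$ to the smallest enclosing cylinder. We think of $d$ as large.

Har-Peled and Varadarajan [HV03] compute a $k$-flat of radius at most $(1+\varepsilon)R_k^{opt}(P)$ in time linear in $nd$, for fixed $k$ and $\varepsilon$. An iteration of their algorithm finds the point farthest from the current $k$-flat and passes to the $(k+1)$-flat spanned by the two. It then needs advice from an oracle to return to dimension $k$. Enumerating the advice costs a factor exponential in $1/\varepsilon$, and they prove that a polynomial dependence is impossible unless $\mathbb{P}=\mathbb{NP}$. Panigrahy [Pan04] later reduced the exponent.

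Suppose that we never ask for advice, and keep the extra dimension each time. How many farthest points does it take to catch up with the best $k$-flat? And is there a better way to use the same number of farthest-point computations?

Keeping every dimension gives the *greedy algorithm*. It appears in [HV03, Lemma 5.2], where it is stopped after $k$ steps and shown to be a $2^{k+1}$-approximation. For linear subspaces, the same procedure is QR factorization with column pivoting [BG65], pivoted Cholesky factorization, and the greedy reduced basis method. Buffa et al. [BMP+12] and Binev et al. [BCD+11] also compared $k$ greedy steps with the best $k$-dimensional subspace, and the latter showed that an exponential loss does occur.

DeVore, Petrova and Wojtaszczyk [DPW13, Theorem 3.2] proved a determinant inequality that allows extra steps. From it one can derive that $O(\frac k\varepsilon\log\frac1\varepsilon+k\log k)$ steps give ratio $1+\varepsilon$, for $k\ge1$ and small $\varepsilon$. We know of no better published bound. Li and Siegel [LS24] and Gilles [Gil26] study convergence rates under decay assumptions. For the *best* flat spanned by input points, the worst-case answer is about $(k+1)/\varepsilon$ points; see Neumayer and Ullrich [NU26] and Section 5.3.

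For an integer $\nu\ge2$, let
$$\Gamma(\nu)=\sec^{\nu}\frac{\pi}{2\nu}=1+\frac{\pi^2}{8\nu}+O(\nu^{-2}).$$
Let $r_m$ be the radius of the greedy flat after $m$ steps. Farthest points are computed exactly throughout. We prove the following.

- **Minimum Radius Ball.** In Section 3, we show that $r_m\le\Gamma(m+2)\,R_0^{opt}(P)$ for every $m\ge0$.

- **A Lower Bound.** In Section 4, we show that no deterministic algorithm making $m$ farthest-point queries guarantees a ratio below $\Gamma(\lfloor m/(k+1)\rfloor+2)$. It may query and output arbitrary flats of dimension at most $D$, as long as $d$ is large compared to $m$, $k$ and $D$. So for $k=0$ the greedy algorithm is exactly optimal, for every $m$. The bound also holds for randomized pivoting rules that see only distances to the points they have selected.

- **Minimum Radius $k$-flat.** In Section 5, we show that for every $k\ge0$, with $R=R_k^{opt}(P)$,
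$$\Big(1-\frac{R^2}{r_m^2}\Big)\sum_{i=0}^m\frac{R^2}{r_i^2}\le\frac{\pi^2}{4}(k+1)\qquad\text{whenever } r_m>R .$$
The constant is best possible for every $k$. It follows that $\frac{\pi^2(k+1)}{8\varepsilon}+O((k+1)\log\frac{k+2}{\varepsilon})$ greedy steps give ratio $1+\varepsilon$. This matches the lower bound up to a factor $1+o(1)$ whenever $\varepsilon\log(k+2)\to0$. In that range, the greedy algorithm needs only $\pi^2/8\approx1.234$ times as many points, in the worst case, as the best choice of input points.

The upper bounds come from following an ellipsoid that contains the residual vectors and has at most $k+1$ long axes. Each greedy step gives two pieces of information. All residuals lie in a known ball, which lets us shorten the long axes at the price of lengthening the others. One residual lies on the boundary of that ball, and projecting it out shrinks the ellipsoid further. With the right parametrization, the two operations together *add an angle*, and the total angle cannot exceed $\pi/2$. This is where $\pi$ comes from, and the case of equality dictates the hard instance.

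Several ingredients are classical. Bounding an intersection of ellipsoids by a convex combination of their quadratic forms is standard [Sch68]. The hard instance has the triangular pattern of Kahan's matrix [Kah66], with different entries. The adversary hides unseen directions in the manner of Nemirovski and Yudin [NY83].

## 2 Preliminaries

We write $K=k+1$.

**Definition 2.1** Let $p_0\in P$ be arbitrary, and translate $P$ so that $p_0$ is the origin. Let $\mathcal{G}_0=\{p_0\}$. For $i\ge1$, let $p_i$ be any point of $P$ farthest from $\mathcal{G}_{i-1}$, and let $\mathcal{G}_i=\operatorname{affine}(p_0,\dots,p_i)$. The *greedy radii* are $r_i=\mathcal{RD}(\mathcal{G}_i,P)$. The *residual set* $P_i$ is the projection of $P$ onto the orthogonal complement $V_i$ of $\mathcal{G}_i$.

We have $r_0\ge r_1\ge\cdots$, and $r_i$ is the length of a longest vector of $P_i$. The set $P_{i+1}$ is obtained by projecting $P_i$ along such a vector. Maintaining the residuals, we can compute $\mathcal{G}_m$ in $O(ndm)$ time.

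**Definition 2.2** An *$(m,D)$-query algorithm* is given $d$ and one point of $P$. It makes at most $m$ adaptive queries. A query is a flat of dimension at most $D$, and the answer is a point of $P$ farthest from it. The algorithm then outputs a flat of dimension at most $D$.

Computing $\mathcal{G}_m$ is an $(m,m)$-query algorithm. Some bound on $D$ is needed, since $\mathbb{R}^d$ itself has radius zero.

### 2.1 Ellipsoids

**Definition 2.3** Let $Q$ be a subset of a Euclidean space $V$, and let $\rho>0$ and $w\ge0$. A *$(\rho,w)$-cover* of $Q$ is a symmetric operator $A$ on $V$ such that
$$0\preceq A\preceq I,\qquad \operatorname{rank}(I-A)\le K,\qquad \det A\ge w^K,\qquad \langle Aq,q\rangle\le\rho\ \text{ for all } q\in Q.$$

A cover can exist only if $w\le1$. (The determinant on a zero-dimensional space is $1$.) A cover remains a cover if $\rho$ is increased or $w$ is decreased.

**Lemma 2.4**

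*(i) If $R_k^{opt}(P)\le1$, then every $P_i$ has a $(1,0)$-cover.*

*(ii) If $Q$ has a $(\rho,w)$-cover and $\|q\|\le\sigma$ for all $q\in Q$, then for every $t\in[0,1]$ it has a $\big((1-t)\rho+t\sigma^2,\ (1-t)w+t\big)$-cover.*

*(iii) If $Q$ has a $(\rho,w)$-cover with $w>0$, and $q_0\in Q$ has length $\sigma>0$, then the projection of $Q$ onto $q_0^\perp$ has a $\big(\rho,\ w(\sigma^2/\rho)^{1/K}\big)$-cover.*

*Proof:* (i) The linear span of an optimal $k$-flat has dimension at most $K$. Its projection $L$ onto $V_i$ is within distance $1$ of every point of $P_i$. Let $A$ be the orthogonal projection of $V_i$ onto the complement of $L$.

(ii) Replace $A$ by $B=(1-t)A+tI$. Only the determinant needs an argument. List the eigenvalues of $A$ that differ from $1$, and pad the list with ones to get $\lambda_1,\dots,\lambda_K$. The geometric mean is concave, so
$$(\det B)^{1/K}=\prod_{j}\big((1-t)\lambda_j+t\big)^{1/K}\ge(1-t)w+t.$$

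(iii) Let $e=q_0/\sigma$. With respect to $V=\mathbb{R}e\oplus e^\perp$, write
$$A=\begin{pmatrix}\alpha&b^T\\ b&C\end{pmatrix},\qquad A'=C-bb^T/\alpha .$$
Since $A$ is positive definite and $q_0\in Q$, we have $0<\alpha\le\rho/\sigma^2$. For $x\in e^\perp$,
$$\langle A'x,x\rangle=\min_s\langle A(x+se),x+se\rangle .$$
This is at most $\rho$ when $x$ is the projection of a point of $Q$. Also, $\det A'=\det A/\alpha\ge w^K\sigma^2/\rho$.

Finally, $A'^{-1}$ is the lower right block of $A^{-1}$. The operator $A^{-1}-I$ is positive semidefinite of rank at most $K$, and hence so is $A'^{-1}-I$. Therefore $0\prec A'\preceq I$ and $\operatorname{rank}(I-A')\le K$. ∎

### 2.2 Angles

**Lemma 2.5** *Let $\theta,\phi\in[0,\pi/2]$ and $v>0$, and put*
$$W=(1+v)\,\frac{v\sin^2\theta+\sin^2\phi}{v+\sin^2\phi}.$$
*If $W\le1$, then $\theta+\phi\le\pi/2$ and $W\ge\sin^2(\theta+\phi)$.*

*Proof:* For every real $s$,
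$$(W-s)(v+\sin^2\phi)=v^2\sin^2\theta+v(\sin^2\theta+\sin^2\phi-s)+(1-s)\sin^2\phi .$$
Taking $s=1$ gives $\sin^2\theta+\sin^2\phi\le1$, that is, $\theta+\phi\le\pi/2$. Now take
$$s=\sin^2(\theta+\phi)=\sin^2\theta+\sin^2\phi+2\sin\theta\sin\phi\cos(\theta+\phi).$$
The right side becomes $\big(v\sin\theta-\sin\phi\cos(\theta+\phi)\big)^2$, which is nonnegative. ∎

The next lemma describes one greedy step.

**Lemma 2.6** *Suppose that $P_i$ has a $(\rho,\sin^2\theta)$-cover, where $\theta\in[0,\pi/2]$. Let $0<\delta<1$ be such that $\rho'=\rho/(1-\delta)<r_i^2$. Put*
$$y=\frac{r_i^2}{\rho'},\qquad c=\frac{y^{1/K}-1}{y-1},\qquad \phi=\arcsin\sqrt{c\delta}.$$
*Then $\theta+\phi\le\pi/2$, and $P_{i+1}$ has a $(\rho',\sin^2(\theta+\phi))$-cover. Moreover, $1/(Ky)\le c\le1$, and $c=1$ if $K=1$.*

*Proof:* The bounds on $c$ follow from the mean value theorem, since $y>1$. Apply Lemma 2.4 (ii) with $\sigma=r_i$ and
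$$t=\frac{\rho'-\rho}{r_i^2-\rho}=\frac{\delta}{y-1+\delta}\in(0,1).$$
Then apply Lemma 2.4 (iii) to the residual of $p_{i+1}$. We get a $(\rho',W)$-cover of $P_{i+1}$, where, with $v=c(y-1)=y^{1/K}-1$,
$$W=y^{1/K}\,\frac{(y-1)\sin^2\theta+\delta}{y-1+\delta}=(1+v)\,\frac{v\sin^2\theta+c\delta}{v+c\delta}.$$
Since this cover exists, $W\le1$, and Lemma 2.5 applies. ∎

## 3 Minimum Radius Ball

In this section $k=0$, so $K=1$. We may assume that $P$ has at least two points, and we scale it so that $R_0^{opt}(P)=1$. Let $\nu=m+2$, and suppose for contradiction that $r_m>\Gamma(\nu)$. Choose $\phi\in(\frac{\pi}{2\nu},\frac\pi2)$ such that $r_m>\sec^\nu\phi$.

**The First Cover.** Let $z$ be the center of the smallest enclosing ball. Since $p_0$ is the origin, $\|z\|\le1$. Write $z=\|z\|u$ with $u$ a unit vector, and let $A=I-\cos^2\phi\; uu^T$. For $p\in P$ and $s=\langle p,u\rangle$, the inequality $\|p-z\|\le1$ gives
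$$\langle Ap,p\rangle\le 2s\|z\|-s^2\cos^2\phi+1-\|z\|^2\le1+\|z\|^2\tan^2\phi\le\sec^2\phi .$$
As $\det A=\sin^2\phi$, the set $P_0$ has a $(\sec^2\phi,\sin^2\phi)$-cover.

**Adding the Angles.** Apply Lemma 2.6 for $i=0,\dots,m$, always with $\delta=\sin^2\phi$. This is allowed, because in step $i$ we have
$$\rho'=\sec^{2(i+2)}\phi\le\sec^{2\nu}\phi<r_m^2\le r_i^2 .$$
Since $c=1$, each application adds exactly $\phi$ to the angle. The last one gives $\nu\phi\le\pi/2$, a contradiction. We have proved:

**Theorem 3.1** *For every finite $P\subset\mathbb{R}^d$, every $m\ge0$, and every choice of starting point and of ties,*
$$\mathcal{RD}(\mathcal{G}_m,P)\le\sec^{m+2}\Big(\frac{\pi}{2m+4}\Big)\,R_0^{opt}(P).$$

## 4 A Lower Bound

We first construct a point set for which the argument of Section 3 loses nothing. Fix $\nu\ge2$, and let $\phi=\pi/(2\nu)$, $C=\cos\phi$ and $s_j=\sin j\phi$. For $1\le j\le\nu-1$, define
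$$h_j=\sqrt{\frac{s_{j+1}}{s_j\,C^{2j+1}}},\qquad b_j=h_j\tan\phi\,\cot((j+1)\phi).$$
Given orthonormal vectors $e_1,\dots,e_{\nu-1}$, let
$$q_l=\sum_{j<l}b_je_j+h_le_l\qquad(1\le l\le\nu-1).$$

**Lemma 4.1**

*(i) For $0\le j<l$, the component of $q_l$ orthogonal to $e_1,\dots,e_j$ has length $h_{j+1}$, whatever the value of $l$.*

*(ii) We have $h_1\ge\dots\ge h_{\nu-1}=\Gamma(\nu)$.*

*(iii) The points $0,q_1,\dots,q_{\nu-1}$ lie on a sphere of radius $1$.*

*Proof:* By the addition formula for the sine,
$$h_j-b_j=h_j\,\frac{s_j}{Cs_{j+1}},\qquad h_j+b_j=h_j\,\frac{s_{j+2}}{Cs_{j+1}}.$$
Multiplying gives $h_j^2-b_j^2=h_{j+1}^2$ for $j\le\nu-2$. This implies (i) and the monotonicity in (ii). Since $s_\nu=1$ and $s_{\nu-1}=C$, we get $h_{\nu-1}=C^{-\nu}$.

For (iii), let $z=\sum_jz_je_j$, where $z_j=s_1/(s_jC^{j+1}h_j)$. Then $\langle z,q_1\rangle=C^{-2}=h_1^2/2$, and
$$\langle z,q_{l+1}-q_l\rangle=z_{l+1}h_{l+1}-z_l(h_l-b_l)=0 .$$
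By (i), every $q_l$ has length $h_1$. Hence $\|q_l-z\|=\|z\|$ for all $l$. Finally,
$$\|z\|^2=\sum_{j=1}^{\nu-1}\frac{s_1^2}{Cs_js_{j+1}}=\tan\phi\sum_{j=1}^{\nu-1}\big(\cot j\phi-\cot(j+1)\phi\big)=1 .$$ ∎

**The Instance.** Given $k$ and $m$, let $\nu=\lfloor m/K\rfloor+2$. Take orthonormal vectors $e_{a,j}$, for $1\le a\le K$ and $1\le j\le\nu-1$. For each $a$, build points $q_{a,l}$ from the vectors $e_{a,j}$ as above; we call them the $a$-th *copy*. Let $P$ consist of these points and the origin. By Lemma 4.1 (iii), $P$ is covered by $K$ unit balls. Some $k$-flat contains their centers, so $R_k^{opt}(P)\le1$.

**The Adversary.** Consider a deterministic $(m,D)$-query algorithm, and give it the origin. Order $P$ so that $l$ increases within each copy. Every query is answered by the first farthest point in this order.

The adversary chooses the vectors $e_{a,j}$ as late as possible. At any time it has fixed $e_{a,1},\dots,e_{a,j_a}$, for some counters $j_a$ that start at zero. A newly fixed vector is chosen orthogonal to all earlier vectors, and to the linear span of every flat the algorithm has produced so far. There are at most $m+1$ flats and at most $m+K$ vectors, so this is possible if $d\ge(m+1)(D+2)+k$.

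Let $\mathcal{F}$ be the current query, and let $x_a=\sum_{j\le j_a}b_je_{a,j}$. For $l>j_a$, the vector $q_{a,l}-x_a$ will be orthogonal to $x_a$ and to the span of $\mathcal{F}$. By Lemma 4.1 (i),
$$\operatorname{dist}(\mathcal{F},q_{a,l})^2=\operatorname{dist}(\mathcal{F},x_a)^2+h_{j_a+1}^2. \tag{1}$$
The right side depends neither on $l$ nor on the vectors still to be chosen. So the adversary already knows the distance of every point of $P$ from $\mathcal{F}$. The first farthest point is either one that is already determined, or $q_{a,j_a+1}$ for some $a$. In the second case, the adversary fixes $e_{a,j_a+1}$ and increments $j_a$.

When the algorithm outputs a flat $\mathcal{F}$, the adversary fixes the remaining vectors by the same rule. All answers given are correct for the resulting set $P$. At the time of output, some counter satisfies $j_a\le\lfloor m/K\rfloor=\nu-2$. Equation (1) holds for the output flat too, so
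$$\operatorname{dist}(\mathcal{F},q_{a,\nu-1})\ge h_{j_a+1}\ge\Gamma(\nu).$$

**Theorem 4.2** *Let $d\ge(m+1)(D+2)+k$. For every deterministic $(m,D)$-query algorithm there is a set $P\subset\mathbb{R}^d$ with $R_k^{opt}(P)\le1$ on which the output has radius at least $\Gamma(\lfloor m/(k+1)\rfloor+2)$. Ties are broken by input order.*

For $k=0$ and $D\ge m$, this matches Theorem 3.1 exactly. Since $\ln\sec\phi\ge\phi^2/2$, we have $\Gamma(\nu)>1+\pi^2/(8\nu)$, and we get:

**Corollary 4.3** *If $d\ge(m+1)(D+2)+k$, a deterministic $(m,D)$-query algorithm that always achieves radius at most $(1+\varepsilon)R_k^{opt}(P)$ has*
$$m>(k+1)\Big(\frac{\pi^2}{8\varepsilon}-2\Big).$$

The case $k=D=0$ concerns the usual iterative algorithms for the smallest enclosing ball. For small $\varepsilon$, they need more farthest points than the $\lceil1/\varepsilon\rceil$ points of an optimal core-set [BC08].

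**Random Pivots.** A *pivoting rule* works on a list of points, with repetitions allowed. Starting from a given entry, it selects $m$ more entries one at a time, possibly at random, and outputs the affine hull of the selected entries. It sees only the distances from all entries to those already selected. The greedy algorithm is such a rule. So is sampling with probability proportional to the squared residual, as in randomly pivoted Cholesky [CETW25].

**Theorem 4.4** *For every pivoting rule and every $\eta>0$, there is a list with $R_k^{opt}\le1$ on which, with probability at least $1-\eta$, the output has radius at least $\Gamma(\lfloor m/(k+1)\rfloor+2)$.*

*Proof:* Use the instance above, starting from the origin. Let $L\ge\max(2,m/\eta)$ be an integer. Repeat $q_{a,l}$ exactly $L^{\nu-1-l}$ times, and list the entries of each copy in uniformly random order.

Suppose that the points selected so far from each copy $a$ are exactly $q_{a,1},\dots,q_{a,j_a}$. Tell the rule which copy each entry belongs to, and the positions of all entries with $l\le j_a$. The other entries of a copy have identical distances to the selected points, so their order is still uniform. If the rule selects one of them, it gets $q_{a,j_a+1}$ with probability at least $1-1/L$.

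Hence the supposition survives all $m$ steps with probability at least $1-\eta$. In that case the output lies in the span of the $e_{a,j}$ with $j\le j_a$. Some $j_a$ is at most $\nu-2$, and Lemma 4.1 gives radius at least $\Gamma(\nu)$. By averaging, one fixed order achieves the same probability. ∎

## 5 Minimum Radius $k$-flat

We now bound the greedy radii for arbitrary $k$. Section 5.1 proves the main inequality, and Section 5.2 turns it into a bound on the number of steps. The last two subsections treat optimally chosen points and linear subspaces.

### 5.1 An Inequality for the Greedy Radii

For $K>1$, the angle gained in Lemma 2.6 depends on the current radius. We therefore let $\delta$ vary from step to step.

**Theorem 5.1** *Let $r>0$ satisfy $R_k^{opt}(P)\le r<r_m$. Then*
$$\Big(1-\frac{r^2}{r_m^2}\Big)\sum_{i=0}^m\frac{r^2}{r_i^2}\le\frac{\pi^2}{4}(k+1).$$

*Proof:* Scale so that $r=1$. Let $S=\sum_{i=0}^mr_i^{-2}$, and fix any $\Delta$ with $0<\Delta<1-r_m^{-2}$. Put
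$$\delta_i=\frac{\Delta}{S\,r_i^2},\qquad \rho_0=1,\qquad\rho_{i+1}=\frac{\rho_i}{1-\delta_i}.$$
The $\delta_i$ sum to $\Delta$. Hence $1\le\rho_{i+1}\le1/(1-\Delta)<r_m^2\le r_i^2$ for $0\le i\le m$.

Start from the $(1,0)$-cover of $P_0$, and apply Lemma 2.6 with $\delta=\delta_i$ for $i=0,\dots,m$. In step $i$ we have $y\le r_i^2$, so $c\ge1/(Kr_i^2)$. The angle gained is therefore at least
$$\sqrt{c\,\delta_i}\ge\frac1{r_i^2}\sqrt{\frac{\Delta}{KS}}.$$
The angles sum to at most $\pi/2$, which gives $\sqrt{\Delta S/K}\le\pi/2$. Now let $\Delta$ tend to $1-r_m^{-2}$. ∎

The theorem lets a single greedy run certify its own quality, for all $k$ at once.

**Corollary 5.2** *Suppose $r_m>0$, and let $T=\sum_{i=0}^m r_m^2/r_i^2$. For every $k$ with $\pi^2(k+1)<T$,*
$$R_k^{opt}(P)^2\ge\frac{r_m^2}{2}\Big(1+\sqrt{1-\pi^2(k+1)/T}\Big).$$

*Proof:* By Theorem 5.1, $x(1-x)T\le\pi^2K/4$ for every $x$ with $R_k^{opt}(P)^2/r_m^2<x<1$. This inequality fails between the two roots of the corresponding quadratic. So $R_k^{opt}(P)^2/r_m^2$ is at least the larger root. ∎

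### 5.2 The Number of Steps

It remains to show that most terms of the sum in Theorem 5.1 are close to $1$. We use two known facts.

**Lemma 5.3 ([HV03, Lemma 5.2])** *The greedy radii satisfy $r_k\le2^{k+1}R_k^{opt}(P)$.*

The second is a form of [DPW13, Theorem 3.2], which we derive from Lemma 2.4.

**Lemma 5.4** *If $R_k^{opt}(P)\le1\le r_a$ and $N\ge K$, then*
$$\prod_{i=a}^{a+N-1}r_i^2\le\Big(\frac{eN r_a^2}{K}\Big)^K .$$

*Proof:* We may assume that the product is positive. Let $t=K/(Nr_a^2)\le1$. By Lemma 2.4 (i) and (ii), $P_a$ has a $(1+K/N,\,t)$-cover. Apply Lemma 2.4 (iii) $N$ times. The final value of $w$ is at most $1$, so
$$\prod_{i=a}^{a+N-1} r_i^2\le(1+K/N)^N\,t^{-K}\le(e/t)^K .$$ ∎

Let $0<\varepsilon\le1$, and let
$$m\ge K\Big(\frac{\pi^2}{8\varepsilon}+\ln\frac1\varepsilon+2\log_2K+14\Big).$$
If $R_k^{opt}(P)=0$, then $r_m=0$ by Lemma 5.3. Otherwise, scale so that $R_k^{opt}(P)=1$, and suppose for contradiction that $r_m>1+\varepsilon$.

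**Reaching a Constant Ratio.** Put $\lambda_i=r_i^2/(2e)$. Lemma 5.4 with $N=2K$, together with the monotonicity of the radii, gives $\lambda_{i+2K}\le\sqrt{\lambda_i}$ for $i\le m$. By Lemma 5.3, $\lambda_k\le2^{2K}$. Hence $r_a^2\le4e$ for
$$a=k+2K\lceil\log_2(2K)\rceil\le K(2\log_2K+5).$$

**The Remaining Steps.** Let $N=m-a+1$ and $x=N/K$. By the choice of $m$,
$$x\ge x_0:=\frac{\pi^2}{8\varepsilon}+\ln\frac1\varepsilon+9 .$$
Using $u^{-1}\ge1-\ln u$ and Lemma 5.4,
$$\sum_{i=a}^m r_i^{-2}\ge N-\sum_{i=a}^m\ln r_i^2\ge K\big(x-\ln(4e^2x)\big).$$
On the other hand,
$$\frac1{1-r_m^{-2}}<1+\frac{1}{\varepsilon(2+\varepsilon)}\le1+\frac1{2\varepsilon}.$$
So Theorem 5.1 with $r=1$ yields
$$x-\ln(4e^2x)<\frac{\pi^2}{8\varepsilon}+\frac{\pi^2}{4}.$$
The left side is increasing for $x\ge1$. Since $x_0\le11/\varepsilon$ and $\ln(44e^2)<6$, its value at $x_0$ exceeds $\frac{\pi^2}{8\varepsilon}+3$. As $\pi^2/4<3$, this is a contradiction. We have proved:

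**Theorem 5.5** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, let $k\ge0$, and let $0<\varepsilon\le1$. For*
$$m\ge(k+1)\Big(\frac{\pi^2}{8\varepsilon}+\ln\frac1\varepsilon+2\log_2(k+1)+14\Big),$$
*the greedy flat satisfies $\mathcal{RD}(\mathcal{G}_m,P)\le(1+\varepsilon)R_k^{opt}(P)$. It has dimension at most $m$, and it is computed with $m$ farthest-point queries in $O(ndm)$ time.*

The constant $\pi^2/4$ in Theorem 5.1 cannot be lowered for any $k$. Otherwise the argument above would give a leading constant below $\pi^2/8$, contradicting Corollary 4.3 as $\varepsilon\to0$.

### 5.3 Optimally Chosen Points

For comparison, we record what is possible when the points are chosen with full knowledge of $P$. The linear version of the first part is due to Neumayer and Ullrich [NU26]. We include a proof for flats.

**Lemma 5.6** *Let $m\ge k$. Every $P$ contains at most $m+1$ points whose affine hull has radius at most $\big(1+\frac{K}{m+1-k}\big)R_k^{opt}(P)$. The factor cannot be replaced by any number below $1+\frac K{m+1}$.*

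*Proof:* We may assume that $P$ lies in no $m$-flat. Choose $m+1$ points spanning the largest $m$-volume, and add a point farthest from their affine hull, at distance $h$. All heights of the resulting simplex are at least $h$.

Work in the affine hull of this simplex, with its centroid as origin. Let $x_i$ be the vertices, and let $\Sigma=\sum_ix_ix_i^T$. The $i$-th barycentric coordinate has gradient $\Sigma^{-1}x_i$, whose length is the reciprocal of the $i$-th height. Hence $\operatorname{tr}\Sigma^{-1}\le(m+2)/h^2$. The $m+1-k$ smallest eigenvalues of $\Sigma$ sum to the least total squared distance of the vertices from a $k$-flat, which is at most $(m+2)R_k^{opt}(P)^2$. By Cauchy–Schwarz,
$$m+1-k\le(m+2)R_k^{opt}(P)/h,$$
as claimed.

For the second part, let $N=\lfloor(m+1)/K\rfloor+1$. Take the points $e_{a,i}+Hu_a$, for $a\le K$ and $i\le N$, where all the $e_{a,i}$ and $u_a$ are orthonormal. The flat through the $K$ group centroids has radius at most $\sqrt{1-1/N}$. Any $m+1$ points include only $j\le N-1$ points of some group. An omitted point of that group has squared distance $1+H^2/(1+jH^2)$ from their linear span. As $H\to\infty$, the ratio is in the limit at least $N/(N-1)\ge1+K/(m+1)$. ∎

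So the worst-case number of optimally chosen points is $K/\varepsilon+O(K)$.

### 5.4 Linear Subspaces

In pivoted QR and in the reduced basis method, the greedy algorithm starts at the origin. It is compared with the Kolmogorov width $d_k(P)$, the least radius of a $k$-dimensional linear subspace.

**Corollary 5.7** *In this setting, for $k\ge1$, Theorems 5.1 and 5.5 hold with $d_k(P)$ in place of $R_k^{opt}(P)$ and $k$ in place of $k+1$. For $m\ge k$, the supremum of $r_m/d_k(P)$ over all $P$, in all dimensions, is at least $\Gamma(\lfloor m/k\rfloor+1)$. For $k=1$ it equals $\Gamma(m+1)$.*

*Proof:* Lemma 2.4 (i) now holds with $K=k$. Lemma 5.3, applied to $P\cup\{0\}$, gives $r_k\le2^{k+1}d_k(P)$, and so $\lambda_k\le2^{2K}$ still holds. The proofs of both theorems then go through with $K=k$. For $k=1$, run the argument of Section 3 with $\nu=m+1$, starting from the $(1,0)$-cover.

For the lower bound, let $\nu=\lfloor m/k\rfloor+1$. Add one coordinate to the points of Lemma 4.1, and list them as
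$$(0,H'),\ (q_1,H),\ \dots,\ (q_{\nu-1},H),\qquad H'=\sqrt{H^2+h_1^2}.$$
They all have the same length, and they are within $H'/H$ of the line spanned by $(z,H)$. Take $k$ mutually orthogonal copies, and break ties by input order. The greedy algorithm selects the points of each copy in the listed order. After $m$ steps some copy has an unselected point, whose distance is at least $\Gamma(\nu)$. Now let $H\to\infty$. ∎

## 6 Conclusions

When the fitted flat may have extra dimensions, adding the farthest point is an optimal deterministic use of farthest-point queries in high dimensions. This holds exactly for $k=0$, and to leading order in $1/\varepsilon$ for every fixed $k$. The constant $\pi^2/8$ is the worst-case cost of having to discover the points one at a time.

We have not tried to optimize the lower-order terms of Theorem 5.5, and we do not know the exact ratio for every $m$ when $k\ge1$. Our upper bounds use exact farthest points. Our lower bound for randomized algorithms covers only pivoting rules. Can a randomized algorithm that queries arbitrary flats beat $\pi^2/8$?
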